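**NEWTON'S METHOD FOR DOUBLE INTEGRALS OF AREA TYPE: THE SHARP STEP LENGTH THRESHOLD FOR CONVERGENCE FROM $C^1$ NEIGHBORHOODS OF THE ZERO SOLUTION**

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Newton method, constrained problems, minimal surface equation, damping, mesh independence.

**1. Introduction.** Tapia [10] developed Newton's method for the problem

$$(1.1)\qquad Q(z)\in M;\quad\text{subject to }\delta_i(z)=0,\quad i=1,\dots,m,$$

where $M$ is a subspace of dimension $m$. His Proposition 3.3 asserts local quadratic convergence. His §6 applies it to single integrals of the calculus of variations, with $z$ the highest derivative, measured in the maximum norm. For smooth first order integrands this gives convergence from a $C^1$ neighborhood of a nondegenerate extremal. We ask how much of this survives when $m$ is infinite.

Let $\Omega\subset R^2$ be a bounded smooth domain, let $1\le s<2$, and consider

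$$J(u)=\int_\Omega f(\nabla u),\qquad f(p)=\frac{W^s-1}{s},\qquad W=\sqrt{1+|p|^2},\qquad u|_{\partial\Omega}=0 .$$

The minimizer is $u=0$. The case $s=1$ is the minimal surface problem. Write $A=\nabla f$ and $H=D^2f$. The Euler equation has the form (1.1) with $z=\nabla u$ and $Q(z)=A(z)$. Here $M$ consists of the divergence-free fields, and the constraints are $\int z\cdot\Phi=0$ for $\Phi\in M$. On an interval, $M$ would consist of the constants.

DEFINITION 1.1. A *start* is a function $u_0\in C^\infty(\overline\Omega)$ vanishing on $\partial\Omega$. Its *Newton sequence* with constant step length $0<\theta\le1$ is given by

$$(1.2)\qquad \operatorname{div}\sigma(\nabla u_n,\nabla u_{n+1})=0,\quad u_{n+1}|_{\partial\Omega}=0,\qquad \sigma(p,q)=\theta A(p)+H(p)(q-p).$$

An *$\varepsilon$-start* is a compactly supported start with $\|\nabla u_0\|_\infty<\varepsilon$.

Each step is a linear elliptic problem, so all iterates exist and are smooth. Tapia's iteration corresponds to $\theta=1$.

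THEOREM 1.2. *Let $1\le s<2$ and $0<\theta\le 1$.*

(i) *If $\theta<2(s-1)$, then $J(u_n)\to0$ for every start.*

(ii) *If $\theta>2(s-1)$, then for every $\varepsilon>0$ there are an $\varepsilon$-start and a number $c>0$ such that $J(u_n)\ge c$ and $\|\nabla u_n\|_\infty>1$ for all large $n$.*

Thus, off the borderline $\theta=2(s-1)$, the method either converges globally in energy or has no $C^1$ neighborhood of convergence. For full steps the threshold is $s=3/2$. For the minimal surface equation, no constant step length, however small, gives such a neighborhood. We do not decide the borderline case or treat line searches, and $c$ depends on $\varepsilon$.

Local convergence in $C^{1,\alpha}$, $\alpha>0$, is a standard consequence of Schauder theory. The corresponding linear estimate fails at $\alpha=0$ (see [8]), but that does not determine what later iterates do. The poor behavior of Newton's method for $s$ near $1$ is familiar in computation [2], [4], and the number $2(s-1)$ already appears for the scalar function $|t|^s$. Part (i) is a damping condition of a familiar kind (compare [6]). The main assertion is (ii): this global restriction cannot be relaxed even for smooth starts of arbitrarily small slope. We know of no earlier proof of this for these integrals.

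In §2 we find a functional which never decreases along (1.2). In §§3–5 we make it positive by inserting nested thin layers into the start. The use of layers is in the spirit of the laminate counterexamples of [3]. In §6 we return to finite $m$ and show that, for $s<3/2$, the radius in Tapia's proposition tends to zero under mesh refinement.

**2. A monotone functional.** Put

$$\Lambda(p)=(2+\theta)f(p)-2p\cdot A(p),\qquad I(u)=\int_\Omega\Lambda(\nabla u).$$

Direct computation gives

$$(2.1)\qquad \nabla\Lambda(p)=W^{s-4}\big[(\theta-2(s-1))|p|^2-(2-\theta)\big]p,\qquad \sigma(p,q)=\nabla\Lambda(p)+H(p)(p+q),$$

$$(2.2)\qquad H(p)k\cdot k=W^{s-4}\big[|k|^2+(s-1)(p\cdot k)^2+(p^\perp\cdot k)^2\big].$$

PROPOSITION 2.1. *For $p,q\in R^2$ and $k=p+q$,*

$$(2.3)\qquad D(p,q):=\Lambda(q)-\Lambda(p)+\sigma(p,q)\cdot k\ \ge\ \tfrac\theta2H(p)k\cdot k .$$

*Consequently $I(u_{n+1})-I(u_n)=\int D(\nabla u_n,\nabla u_{n+1})\ge0$. The same holds for the Galerkin version of (1.2) on any finite-dimensional space of Lipschitz functions vanishing on $\partial\Omega$.*

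PROOF. Write $f(p)=\varphi(|p|)$. Then $\varphi''=(s-1)W^{s-2}+(2-s)W^{s-4}$ decreases from $1$ to $0$. Let $f_\tau$ be Huber's function [7], equal to $|p|^2/2$ for $|p|\le\tau$ and to $\tau|p|-\tau^2/2$ otherwise. Comparing radial second derivatives shows that $f$ is the average of the $f_\tau$ against the probability density $-\varphi'''(\tau)$. By dominated convergence the same is true of gradients and Hessians. Since (2.3) is linear in $f$, it suffices to check it for $f_\tau$ with $|p|\ne\tau$.

The function $\Lambda$ belonging to $f_\tau$ is

$$\max\Big\{-\tfrac{2-\theta}2|p|^2,\ \ \theta\tau|p|-\tfrac{2+\theta}2\tau^2\Big\},$$

and the first entry is the larger for $|p|<\tau$. In that case

$$D\ge\tfrac{2-\theta}2(|p|^2-|q|^2)+(q-(1-\theta)p)\cdot k=\tfrac\theta2|k|^2 .$$

If $|p|>\tau$, then $H(p)p=0$, and

$$D\ge\theta\tau(|q|-|p|)+\theta\tau\,\frac{p\cdot k}{|p|}+H(p)k\cdot k\ge H(p)k\cdot k .$$

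This proves (2.3). Testing (1.2) with $u_n+u_{n+1}$ gives the rest. ∎

PROOF OF THEOREM 1.2(i). If $\theta<2(s-1)$, the functions $f$, $-\Lambda$, $-\nabla\Lambda\cdot p$ and $Hp\cdot p$ are comparable on $R^2$. Put $p=\nabla u_n$ and $k=\nabla(u_n+u_{n+1})$. Testing (1.2) with $u_n$ gives $-\int\nabla\Lambda\cdot p=\int Hk\cdot p$. By the Cauchy–Schwarz inequality, $\int Hk\cdot k\ge c|I(u_n)|$. Proposition 2.1 now shows that $|I(u_n)|$, and hence $J(u_n)$, tends to zero geometrically. ∎

In §§3–5 we assume $\theta>2(s-1)$ and fix $\varepsilon>0$. Put

$$y_*=\Big(\frac{2-\theta}{\theta-2(s-1)}\Big)^{1/2}\ge1 .$$

By (2.1), $\Lambda\le0$ for $|p|\le y_*$, while $\Lambda$ is comparable to $f$ for large $|p|$. Also $\Lambda\le 3f$. Call a start *trapped* if $I(u_N)>0$ for some $N$. By Proposition 2.1, Theorem 1.2(ii) follows once we find a trapped $\varepsilon$-start.

**3. Moves on sequences of gradients.** Across a thin layer, the tangential gradient and the normal flux hardly change. We first study the algebraic form of this rule.

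Let $P=(P_n)_{n\ge0}$ be a sequence in $R^2$ and $\xi$ a unit vector. Put

$$y_n=\xi\cdot P_n,\qquad b_n=\xi^\perp\cdot P_n,\qquad c_n=\xi\cdot\sigma(P_n,P_{n+1}).$$

Solving the last equation gives $y_{n+1}=\Psi(y_n;b_n,b_{n+1},c_n)$, where

$$(3.1)\qquad \Psi(y;b,b',c)=y-\frac{\theta yW^2-cW^{4-s}-(2-s)yb(b'-b)}{1+b^2+(s-1)y^2},\qquad W^2=1+y^2+b^2 .$$

In particular,

$$F(y):=\Psi(y;0,0,0)=(1-\theta\mu(y))y,\qquad \mu(y)=\frac{1+y^2}{1+(s-1)y^2}.$$

We have $\mu'>0$ on $(0,\infty)$ and $\theta\mu(y_*)=2$. Hence $F'(0)=1-\theta$, $|F(y)|<|y|$ for $0<|y|<y_*$, and $F'(\pm y_*)<-1$.

DEFINITION 3.1. The *move* $L(\xi,t)$ sends $P$ to the sequence with the same $b_n$ and $c_n$ and with $y_0$ replaced by $y_0+t$. We write its terms as $P_n+t_n(t)\xi$.

Clearly $L(\xi,t)L(\xi,t')=L(\xi,t+t')$, and the $n$th new term depends smoothly on $\xi,t,P_0,\dots,P_n$. If $t_1=0$, only $P_0$ changes. Differentiating the relation which preserves $c_n$ gives

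$$(3.2)\qquad t_{n+1}'(0)=-\frac{B(P_n,P_{n+1})\xi\cdot\xi}{H(P_n)\xi\cdot\xi}\,t_n'(0),$$

where $B$ is the symmetric matrix

$$B(p,q)=\partial_p\sigma(p,q)=D^3f(p)[q-p]-(1-\theta)H(p).$$

A sequence is *null* if it tends to zero. Let $\mathcal N$ be the space of null sequences with the supremum norm.

PROPOSITION 3.2. *The set of $(P,\xi,t)\in\mathcal N\times S^1\times R$ for which $L(\xi,t)P\in\mathcal N$ is open, and $L$ maps it continuously into $\mathcal N$. If it contains $(P,\xi,t)$ for all $t$ in a compact interval, then $t_n\to0$ in $C^2$ of that interval.*

PROOF. Near the origin, $|\partial_y\Psi|\le1-\theta/2$. Take a point of the set and a small $\eta>0$. Choose $N$ with $|t_N|<\eta$ and $\sup_{n\ge N}|P_n|<\eta$. These inequalities persist for nearby data, and they imply $|t_n|\le\eta(1-\theta/2)^{n-N}$ for $n\ge N$. This gives openness, continuity and locally uniform convergence. For large $n$, differentiation of the recursion gives

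$$|t_{n+1}'|\le(1-\theta/2)|t_n'|,\qquad |t_{n+1}''|\le(1-\theta/2)|t_n''|+C|t_n'|^2,$$

which proves the last assertion. ∎

Say that $P$ is *$\nu$-flat in direction $\xi$ from $N$* if $|b_n|,|c_n|\le\nu$ for $n\ge N$. Moves in direction $\xi$ preserve this property.

PROPOSITION 3.3. *For every $\rho>0$ there is $\nu>0$ with the following property. If $P$ is $\nu$-flat in direction $\xi$ from $N$ and $|y_N|>y_*+\rho$, then $|y_n|\to\infty$.*

PROOF. Since $s\ge1$, the ratio $W^{2-s}/|y|$ is bounded for $|y|\ge1$, $|b|\le1$. Thus (3.1) gives

$$y_{n+1}/y_n=1-\theta\mu(y_n)(1+O(\nu))$$

uniformly for $|y_n|\ge1$. For $|y_n|>y_*+\rho$ and small $\nu$, this is at most a constant less than $-1$. ∎

**4. Realization of a move by a thin layer.** Call a start *good* if $\|\nabla u_n\|_\infty\to0$. Its *trace* at $x_0\in\Omega$ is the null sequence $(\nabla u_n(x_0))$. Write

$$(4.1)\qquad \sigma(p,q)=q-(1-\theta)p+\Xi(p,q).$$

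The function $\Xi$ is smooth and is $O(|p|^3+|q|^3)$ at the origin.

PROPOSITION 4.1. *There is $\eta_0>0$ such that, if $\|\nabla u_n\|_\infty\le\eta_0$ for all large $n$, then $\|\nabla u_n\|_{C^{1/2}}=O((1-\theta/2)^n)$.*

PROOF. By (4.1), $\Delta(u_{n+1}-(1-\theta)u_n)=-\operatorname{div}\Xi(\nabla u_n,\nabla u_{n+1})$. The Lipschitz constant of $\Xi$ on the relevant ball is at most $C\eta_0$. With $a_n=\|\nabla u_n\|_{C^{1/2}}$, Schauder's estimate gives $a_{n+1}\le(1-\theta)a_n+C\eta_0(a_n+a_{n+1})$ for large $n$. ∎

Our layers have half-length $\ell=\kappa^2$ and half-thickness $h=\kappa^3$, with $\kappa$ small. For $r>2$ define

$$\langle G\rangle=\|G\|_\infty+h^{1/2}[G]_{1/2},\qquad \|G\|_*=\langle G\rangle+h^{-2/r}\|G\|_{L^r}+(h\ell)^{-1/2}\|G\|_{L^2},$$

where $[\,\cdot\,]_{1/2}$ is the Hölder seminorm. Note that $\|GG'\|_*\le\langle G\rangle\|G'\|_*$.

We need the following linear estimate. For each $K$ there are $r\in(2,4]$ and $C$, independent of $\kappa$, such that

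$$(4.2)\qquad \|\nabla e\|_*\le C\|G\|_*$$

whenever $\operatorname{div}(a\nabla e)=\operatorname{div}G$, $e|_{\partial\Omega}=0$, and $a$ is symmetric with $a\ge K^{-1}$ and $\langle a\rangle\le K$.

The $L^2$ part of (4.2) is the energy estimate. The $L^r$ part is Meyers' theorem [9], which gives $\|\nabla e\|_{L^r}\le C\|G\|_{L^r}$ for some $r>2$ depending only on $K$ and $\Omega$. Finally, the interior and boundary Schauder estimates [5, Chapter 5], rescaled to discs of radius comparable to $h$, give

$$\langle\nabla e\rangle\le C\langle G\rangle+C\sup_xh^{-1}\|\nabla e\|_{L^2(\Omega\cap\{|x'-x|<2h\})}\le C\langle G\rangle+Ch^{-2/r}\|\nabla e\|_{L^r}.$$

PROPOSITION 4.2. *Let $u_0$ be a good $\varepsilon$-start with trace $P$ at $x_0$, and suppose $|P_0+T\xi|<\varepsilon$. Use coordinates in which $x_0=0$ and $\xi=e_2$. Let $\omega\in C_c^\infty((-1,1)^2)$, $0\le\omega\le1$, and put*

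$$z_n(x)=t_n\big(T\omega(x_1/\ell,x_2/h)\big).$$

*For small $\kappa$ there are $\varepsilon$-starts $\tilde u_0$ whose errors $E_n=\nabla\tilde u_n-\nabla u_n-z_n\xi$ have the following properties.*

(a) *For each $n$, $\|E_n\|_\infty+(h\ell)^{-1/2}\|E_n\|_{L^2}\to0$ as $\kappa\to0$.*

(b) *If $L(\xi,t)P$ is null for all $t$ between $0$ and $T$ inclusive, then (a) holds uniformly in $n$, and $\tilde u_0$ is good for small $\kappa$.*

PROOF. In case (a) we consider a fixed finite range of indices, and in case (b) all indices. In both cases $\|t_n\|_{C^2}$ and $\|\nabla u_n\|_{C^{1/2}}$ are bounded on that range, by Propositions 3.2 and 4.1. The constants below are uniform on it.

Write $G\approx G'$ if $G-G'$ is supported in the box $|x_1|\le\ell$, $|x_2|\le2\ell$ and $\langle G-G'\rangle\le C\kappa$. Since $h/\ell=\kappa$, this implies

$$\|G-G'\|_*\le C\kappa^\gamma,\qquad \gamma=1-2/r>0.$$

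Fix $\chi\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$. For $g\in C_c^\infty((-1,1)^2)$ put

$$\hat g(x)=h\,\chi(x_2/\ell)\int_{-\infty}^{x_2/h}g(x_1/\ell,\tau)\,d\tau .$$

Differentiation shows that $\nabla\hat g\approx g(x_1/\ell,x_2/h)e_2$, with a constant controlled by $\|g\|_{C^2}$. Likewise the divergence-free field $(\partial_2\hat g,-\partial_1\hat g)$ is $\approx g(x_1/\ell,x_2/h)e_1$.

Set $U_n=u_n+\hat g_n$ with $g_n=t_n(T\omega)$, so that $\nabla U_n\approx\nabla u_n+z_n\xi$. On the box, $\langle\nabla u_n-P_n\rangle\le C\ell^{1/2}=C\kappa$. Hence

$$\begin{aligned}\sigma(\nabla U_n,\nabla U_{n+1})-\sigma(\nabla u_n,\nabla u_{n+1})&\approx\sigma(\nabla u_n+z_n\xi,\nabla u_{n+1}+z_{n+1}\xi)-\sigma(\nabla u_n,\nabla u_{n+1})\\&\approx\sigma(P_n+z_n\xi,P_{n+1}+z_{n+1}\xi)-\sigma(P_n,P_{n+1}).\end{aligned}$$

The last field has no $e_2$ component, because a move preserves $c_n$. It therefore has the form $g(x_1/\ell,x_2/h)e_1$ with $g$ bounded in $C^2$. We conclude that

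$$\operatorname{div}\sigma(\nabla U_n,\nabla U_{n+1})=\operatorname{div}R_n,\qquad R_n\approx0 .$$

Take $\tilde u_0=U_0$. Off the box it equals $u_0$. On the box its gradient is within $O(\kappa)$ of the segment from $P_0$ to $P_0+T\xi$. So it is an $\varepsilon$-start for small $\kappa$.

The differences $d_n=\tilde u_n-U_n$ satisfy $d_0=0$ and

$$\operatorname{div}\big(H(\nabla\tilde u_n)\nabla d_{n+1}\big)=-\operatorname{div}\big[R_n+\sigma(\nabla\tilde u_n,\nabla U_{n+1})-\sigma(\nabla U_n,\nabla U_{n+1})\big].$$

As long as $\langle\nabla d_n\rangle\le1$, the coefficient satisfies the hypothesis of (4.2) with a fixed $K$. This $K$ determines $r$, and

$$(4.3)\qquad \|\nabla d_{n+1}\|_*\le C\big(\|\nabla d_n\|_*+\kappa^\gamma\big).$$

Induction proves (a).

For (b), fix a small $\eta<\eta_0/2$. There is $n_0$ such that $\langle\nabla U_n\rangle\le\eta$ for $n\ge n_0$ and small $\kappa$. Suppose $n\ge n_0$, $\|\nabla d_n\|_*\le\eta$ and $\kappa^\gamma\le\eta$. Then $\|\nabla d_{n+1}\|_*\le C\eta$ by (4.3). By (4.1),

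$$\Delta(d_{n+1}-(1-\theta)d_n)=-\operatorname{div}\big[R_n+\Xi(\nabla\tilde u_n,\nabla\tilde u_{n+1})-\Xi(\nabla U_n,\nabla U_{n+1})\big].$$

The difference of the two $\Xi$ terms has norm at most $C\eta(\|\nabla d_n\|_*+\|\nabla d_{n+1}\|_*)$, with $C$ independent of $\eta$. If $\eta$ was chosen small enough, (4.2) gives

$$\|\nabla d_{n+1}\|_*\le(1-\theta/2)\|\nabla d_n\|_*+C\kappa^\gamma .$$

Using (4.3) up to $n_0$ and this inequality afterwards, we obtain $\sup_n\|\nabla d_n\|_*=O(\kappa^\gamma)$. In particular $\|\nabla\tilde u_n\|_\infty\le2\eta$ for $n\ge n_0$, and $\tilde u_0$ is good by Proposition 4.1. ∎

DEFINITION 4.3. A sequence $P\in\mathcal N$ with $|P_0|<\varepsilon$ is *attainable* if it is a limit in $\mathcal N$ of traces of good $\varepsilon$-starts.

The zero sequence is attainable.

PROPOSITION 4.4. *Suppose $P$ is attainable, $|P_0+T\xi|<\varepsilon$, and $L(\xi,t)P$ is null for all $t$ between $0$ and $T$ inclusive. Then $L(\xi,T)P$ is attainable.*

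PROOF. By Proposition 3.2 and compactness of the interval, we may assume that $P$ is itself a trace. Apply Proposition 4.2(b) with $\omega(0)=1$. ∎

The approximation in Proposition 4.2(a) covers only finitely many steps. The monotone functional controls the remaining ones.

PROPOSITION 4.5. *Let $P$ be a trace of a good $\varepsilon$-start $u_0$. If $|P_0+T\xi|<\varepsilon$ and $|t_n(T)|\to\infty$, then a trapped $\varepsilon$-start exists.*

PROOF. By Proposition 4.1, $\|\nabla u_n\|_\infty+\|\nabla u_{n+1}\|_\infty\le\alpha_n:=C_0(1-\theta/2)^n$. Let $\tilde u_0$ be any start, and put $w_n=\tilde u_n-u_n$. The constants and the meaning of "large $n$" in the next two steps do not depend on $\tilde u_0$.

*Step 1. A perturbed monotonicity formula.* Write $a=\nabla u_n$, $b=\nabla u_{n+1}$, $p=\nabla w_n$, $q=\nabla w_{n+1}$ and $k=p+q$. The field $\sigma(a+p,b+q)-\sigma(a,b)$ is divergence-free. By (2.1) it equals $\sigma(p,q)+E$, where

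$$E=[\nabla\Lambda(a+p)-\nabla\Lambda(a)-\nabla\Lambda(p)]+[H(a+p)-H(a)](a+b)+[H(a+p)-H(p)]k .$$

The second and third derivatives of $f$ and $\Lambda$ are bounded. So the first two terms have size at most $C\alpha_n\min(|p|,1)$. Moreover $\min(|p|,1)|k|\le C(f(p)+f(q))$. By (2.2), $\log(H(p)k\cdot k)$ is Lipschitz in $p$, uniformly in $k\ne0$. Together with (2.3), these facts give

$$|E\cdot k|\le C\alpha_n\big(D(p,q)+f(p)+f(q)\big)$$

for large $n$. Put $D_n=\int D(p,q)$. Testing with $w_n+w_{n+1}$ yields

$$(4.4)\qquad I(w_{n+1})-I(w_n)\ge(1-C\alpha_n)D_n-C\alpha_n\big(J(w_n)+J(w_{n+1})\big).$$

*Step 2. Absorbing the error.* Put

$$Y_n=\int\min(|\nabla w_n|,1)^2,\qquad V_n=I(w_n)-\sqrt{\alpha_n}\,Y_n .$$

For every $\eta>0$ we have $Y_{n+1}\le(1+\eta)Y_n+C_\eta D_n$. Indeed, the pointwise inequality is trivial where $|p|\ge1$, and elsewhere it follows from $D\ge c|k|^2$. Choose $\eta$ with $(1+\eta)\sqrt{1-\theta/2}<1$. Then

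$$(4.5)\qquad \sqrt{\alpha_n}\,Y_n-\sqrt{\alpha_{n+1}}\,Y_{n+1}\ge\sqrt{\alpha_n}\,(cY_n-CD_n).$$

Since $\Lambda$ is comparable to $f$ at infinity, there is a fixed $C_1>0$ such that $J(w_n)\le C_1V_n+CY_n$. Insert this in (4.4), bound $Y_{n+1}$ as above, and add (4.5). For $n\ge N_0$, say, the resulting coefficients of $D_n$ and $Y_n$ are positive. Therefore

$$V_{n+1}-V_n\ge-C_2\alpha_n(V_n+V_{n+1}),\qquad n\ge N_0,$$

and we may assume $C_2\alpha_n<1$ and $\alpha_n\le1$ there. As $\sum\alpha_n<\infty$, the inequality $V_N>0$ for a single $N\ge N_0$ implies $\inf_{n\ge N}V_n>0$.

*Step 3. Choice of the start.* Fix $N\ge N_0$ with $\Lambda(t_N(T)\xi)>1$. Choose $\omega$ equal to $1$ on so much of the square that

$$\int_{(-1,1)^2}\Big[\Lambda\big(t_N(T\omega)\xi\big)-\sqrt{\alpha_N}\,\min(|t_N(T\omega)|,1)^2\Big]>0 .$$

Take $\tilde u_0$ from Proposition 4.2(a). Outside the rectangle $|x_1|<\ell$, $|x_2|<h$, the integrand of $V_N$ is $O(|E_N|^2)$. Hence $V_N/(h\ell)$ tends to the displayed integral as $\kappa\to0$. Fix $\kappa$ with $V_N>0$. By Step 2, $I(w_n)\ge c>0$ for $n\ge N$.

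Finally, $|\nabla\Lambda|\le C(1+f)$ and $J(w_n)\le C(1+I(w_n))$ for these $n$. Thus

$$I(\tilde u_n)\ge I(w_n)-C\alpha_n(1+I(w_n)),$$

which is positive for large $n$. ∎

**5. Existence of a trapped start.** Call a sequence $P$ *regular* if $P_n\ne0$ and $P_{n+1}\ne P_n$ for all $n$. Call $\xi$ *generic* for a regular $P$ if it is parallel to none of the vectors $P_n$ and $P_{n+1}-P_n$. All but countably many directions are generic. Adding multiples of a generic $\xi$ to the terms of $P$ preserves regularity.

We shall use the fact that

$$(5.1)\qquad B(p,q)\ne0\quad\text{if }p\ne0\text{ and }q\ne p .$$

To see this, write $H=W^{s-2}(\mathrm{Id}-(2-s)\,v\otimes v)$ with $v=p/W$. If $B=0$, then the derivative of $v\otimes v$ in the direction $q-p$ is a multiple of $H(p)$. Evaluating both quadratic forms at $p^\perp$ shows that the multiple is zero. Since $v\neq0$ and $p\mapsto v$ has invertible derivative, it follows that $q=p$.

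PROPOSITION 5.1. *Let $P(\lambda)$, $0\le\lambda\le\lambda_*$, with $\lambda_*>0$, be sequences whose terms depend continuously on $\lambda$. Suppose that, for some direction $\xi$, the numbers $b_n$ and $c_n$ with $n\ge1$ do not depend on $\lambda$. Suppose also that $P(\lambda)$ is attainable for $\lambda<\lambda_*$, while $P^*=P(\lambda_*)$ is regular, is not null, and has $|P_0^*|<\varepsilon$. Then a trapped $\varepsilon$-start exists.*

PROOF. We have $b_n,c_n\to0$. By Proposition 3.3, for every $\rho>0$ there is an index beyond which $|y_n(\lambda)|\le y_*+\rho$ for all $\lambda<\lambda_*$. By continuity this holds for $\lambda_*$ too.

In particular $y_{n+1}(\lambda_*)=F(y_n(\lambda_*))+o(1)$. On each interval $[-y',y']$ with $y'<y_*$ we have $|F(y)|\le\beta|y|$ for some $\beta<1$. If $y_n(\lambda_*)$ entered such an interval infinitely often, $P^*$ would be null. Hence $|y_n(\lambda_*)|\to y_*$.

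Also, $\sigma(p,q)$ is parallel to $\xi$ whenever $p$ and $q$ are. So the whole vector $\sigma(P_n(\lambda),P_{n+1}(\lambda))$ tends to zero, uniformly in $\lambda$.

Since $F'(\pm y_*)<-1$, we may fix small $\rho,\nu,c'>0$ such that Proposition 3.3 applies and

$$(5.2)\qquad \partial_y\Psi(y;b,b',c)\le-1-c'\quad\text{for }\big||y|-y_*\big|\le4\rho,\quad |b|,|b'|,|c|\le\nu .$$

By the preceding observations there is $n_0$ such that every direction $\zeta$ near $\xi$ has two properties:

* all $P(\lambda)$ are $\nu/2$-flat in direction $\zeta$ from $n_0$;
* $\big||\zeta\cdot P_n^*|-y_*\big|<\rho$ for $n\ge n_0$.

By (5.1), we can choose such a $\zeta$ with $B(P_n^*,P_{n+1}^*)\zeta\cdot\zeta\ne0$ for $n<n_0$.

Apply $L(\zeta,t)$ to $P^*$, with $t$ ranging over an interval about $0$ on which $|P_0^*+t\zeta|<\varepsilon$. By (3.2), the range of $t_{n_0}$ contains a neighborhood of $0$. If $n\ge n_0$ and the range of $t_n$ contains $[-a,a]$ with $a\le3\rho$, then by (5.2) the range of $t_{n+1}$ contains $[-(1+c')a,(1+c')a]$. So some $t_N$, $N\ge n_0$, takes both values $\pm3\rho$. Thus, for some $T$,

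$$|P_0^*+T\zeta|<\varepsilon,\qquad |\zeta\cdot P_N^*+t_N(T)|>y_*+\rho .$$

These strict inequalities involve finitely many terms. They therefore hold for $P(\lambda)$ with some $\lambda<\lambda_*$, and then for a sufficiently close trace of a good $\varepsilon$-start. That trace is $\nu$-flat in direction $\zeta$ from $n_0$. Proposition 3.3 gives $|t_n(T)|\to\infty$ for it, and Proposition 4.5 applies. ∎

A polygonal path traversed by $P_0$ determines a succession of moves, one for each side. Since $\sigma$ is affine in $q$, the path acts on $P_1$ by an affine map. The reversed path gives the inverse map.

PROPOSITION 5.2. *Let $\mathcal Q$ be the set of values of $P_1$ obtained from $P_0=P_1=0$ by closed polygons in the disc $|P_0|<\varepsilon$. Then $\mathcal Q$ contains arbitrarily large circles centered at $0$.*

PROOF. The set $\mathcal Q$ is invariant under rotations, so it suffices to show that it is unbounded. Suppose it is bounded. Its closed convex hull is then a disc centered at $0$, possibly a point. The affine map of each closed polygon carries this disc onto itself, and so fixes its center. Thus $\mathcal Q=\{0\}$.

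Now use the triangle with successive vertices $0,(a,0),(a,a),0$, where $a$ is small. With $p=P_0$ and $k=P_1-(1-\theta)p$ we have

$$\sigma(P_0,P_1)=H(p)k+\theta(2-s)W^{s-4}|p|^2p .$$

A move changes $k$ parallel to $\xi$ and preserves $\xi\cdot\sigma$. Hence $k=O(a^3)$ throughout. Up to $O(a^5)$, each side changes $k$ by $-\theta(2-s)$ times the projection on that side of the increment of $|p|^2p$. The three projections are $a^3(1,0)$, $a^3(0,2)$ and $-a^3(2,2)$. The final value of $P_1$ is therefore $\theta(2-s)a^3e_1+O(a^5)\ne0$, a contradiction. ∎

PROOF OF THEOREM 1.2(ii). Suppose that there is no trapped $\varepsilon$-start.

*Step 1. Generic moves preserve attainability.* Let $P$ be regular and attainable, let $\xi$ be generic, and let $|P_0+T\xi|<\varepsilon$. If $L(\xi,t)P$ failed to be null somewhere between $0$ and $T$, there would be a first such parameter, by Proposition 3.2. Propositions 4.4 and 5.1 would then give a trapped $\varepsilon$-start. So $L(\xi,T)P$ is regular and, by Proposition 4.4, attainable.

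*Step 2. Making $P_1$ large.* Near the origin,

$$D^3f(p)[e_1]=-(2-s)\begin{pmatrix}3p_1&p_2\\p_2&p_1\end{pmatrix}+O(|p|^3).$$

Let $p^\circ$ be a small positive multiple of $(1,2)$ with $|p^\circ|<\varepsilon$. At $p^\circ$ this matrix has negative determinant and nonzero upper left entry. Hence there is a narrow open convex cone $\mathcal C$ about $e_1$ such that

$$(5.3)\qquad \det B(p,q)<0,\qquad B(p,q)\xi\cdot\xi\ne0$$

for all $p$ near $p^\circ$, all large $q\in\mathcal C$ and all unit vectors $\xi\in\mathcal C$.

The move from $0$ to $p^\circ$ carries the circles of Proposition 5.2 to ellipses which meet the positive $e_1$ axis arbitrarily far out. So some finite succession of moves in the disc leads from $(P_0,P_1)=(0,0)$ into the open region just described.

For small $a>0$, the sequence $L(e_1,a)0=(F^n(a)e_1)$ is regular, and it is attainable by Proposition 4.4. Begin with this sequence instead of zero, and perturb the directions of the moves in turn so that each is generic. By continuity and Step 1, we obtain a regular attainable $P$ with $(P_0,P_1)$ in that region.

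*Step 3. A family which leaves $\mathcal N$.* Choose a generic $\xi\in\mathcal C$ such that $|c_n|\ne\theta$ for all $n$. This excludes only countably many further directions. For $\lambda\ge0$ define

$$P(\lambda)=\big(P_0,\ L(\xi,\lambda)(P_1,P_2,\dots)\big).$$

These sequences are regular, and (5.3) holds at $(P_0,P_1+\lambda\xi)$ for all $\lambda\ge0$.

Consider the ratio $\Psi(y;b_n,b_{n+1},c_n)/y$ as $|y|\to\infty$. If $s>1$, it tends to $1-\theta/(s-1)<-1$, uniformly in $n$, by (3.1). If $s=1$, its modulus tends to infinity uniformly in $n$, because $\inf_n\big|\theta-|c_n|\big|>0$. So $P(\lambda)$ is not null for large $\lambda$. By Proposition 3.2 there is a first parameter $\lambda_*>0$ at which it is not null.

*Step 4. The family is attainable before $\lambda_*$.* Fix $\bar\lambda<\lambda_*$, and let $q=P_1+\lambda\xi$ with $0\le\lambda\le\bar\lambda$. A move $L(\zeta,t)$ from a pair $(p,q)$ has $t_1=0$ provided that

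$$\int_0^1B(p+\tau t\zeta,q)\zeta\cdot\zeta\,d\tau=0 .$$

At $p=P_0$, $t=0$, this equation has two linearly independent simple solutions $\zeta\in S^1$, by (5.3). By the implicit function theorem they continue smoothly for $p$ near $P_0$ and small $t$. Perform one move of each kind in succession. The final value of the zeroth term, as a function of the two parameters, has invertible derivative at $(0,0)$. Consequently, every point at a small distance $d$ from $P_0$ is joined to $P_0$ by two moves of length $O(d)$ which change no other term. This holds uniformly in $\lambda$, and the moves can be reversed.

Now let $\lambda,\lambda'\in[0,\bar\lambda]$ be close. By (3.2) and (5.3), a move in direction $\xi$ of length $O(|\lambda'-\lambda|)$ takes $P(\lambda)$ to a sequence which differs from $P(\lambda')$ only in its zeroth term. Two of the moves just constructed correct that term.

By Proposition 3.2, the set $\{P(\lambda):0\le\lambda\le\bar\lambda\}$ is compact in $\mathcal N$, and any three sufficiently short moves from it pass only through null sequences. Subdividing $[0,\bar\lambda]$ and applying Proposition 4.4 repeatedly, we find that $P(\bar\lambda)$ is attainable.

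All hypotheses of Proposition 5.1 now hold, so a trapped $\varepsilon$-start exists. This contradiction completes the proof. ∎

**6. Applications to problems with finitely many constraints.** Assume that $\Omega$ is also convex. Consider a quasi-uniform family of triangulations of inscribed polygons, and let $h$ now denote the mesh size. Let $\mathcal V_h$ consist of the continuous piecewise linear functions which vanish on the boundary of the polygon, extended by zero.

PROPOSITION 6.1. *Let $1\le s<2$, $2(s-1)<\theta\le1$ and $\varepsilon>0$. There are $c,h_0>0$ and $N$ such that, for $h<h_0$, some $v_0\in\mathcal V_h$ with $\|\nabla v_0\|_\infty<\varepsilon$ has Galerkin iterates satisfying $J(v_n)\ge c$ for all $n\ge N$.*

PROOF. Let $u_0$ be an $\varepsilon$-start with $I(u_N)>0$. Let $\pi$ denote nodal interpolation, and put $v_0=\pi u_0$. Then $\|\nabla v_0\|_\infty<\varepsilon$ for small $h$. We claim that

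$$\|\nabla(v_n-u_n)\|_{L^2}\le C_nh,\qquad \|\nabla v_n\|_\infty\le C_n .$$

This is clear for $n=0$. Assume it for $n$, and put $\psi=v_{n+1}-\pi u_{n+1}$. The continuous and discrete equations give

$$\int H(\nabla v_n)\nabla\psi\cdot\nabla\psi=\int\big[\sigma(\nabla u_n,\nabla u_{n+1})-\sigma(\nabla v_n,\nabla\pi u_{n+1})\big]\cdot\nabla\psi\le Ch\|\nabla\psi\|_{L^2}.$$

Thus $\|\nabla\psi\|_{L^2}\le Ch$. The inverse inequality in two dimensions gives $\|\nabla\psi\|_\infty\le C$, and the claim follows.

Hence $I(v_N)\to I(u_N)>0$ as $h\to0$. Proposition 2.1 completes the proof. ∎

These discrete problems are instances of (1.1). Take the space of piecewise constant fields with the maximum norm, and $Q(z)=A(z)$. Let $M$ be the $L^2$ orthogonal complement of $\nabla\mathcal V_h$, with orthonormal basis $\Phi_1,\dots,\Phi_m$, and put $\delta_i(z)=\int z\cdot\Phi_i$. With $\Gamma_z=Q'(z)^{-1}$, the iteration of [10] is the Galerkin iteration with $\theta=1$.

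On the unit ball, $Q'$, $Q''$ and $\Gamma_z$ are bounded independently of the mesh. At the solution, the matrix $(\delta_i'\Gamma\Phi_j)$ is the identity. Nevertheless, for $1\le s<3/2$, Proposition 6.1 shows that the radius of the largest ball of convergence tends to zero with $h$. Mesh independence principles such as [1], [11] therefore cannot supply a fixed ball in $W^{1,\infty}$ for these problems.

On an interval the situation is different. There $\sigma$ is constant and $k=q-(1-\theta)p$ has mean zero, where $p=u_n'$ and $q=u_{n+1}'$. The formula for $\sigma$ in the proof of Proposition 5.2 then gives $\|k\|_\infty\le C\theta\|p\|_\infty^3$ for $\|p\|_\infty\le1$. One ball of convergence thus serves for every mesh and every step length $0<\theta\le1$.
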